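# ALMOST SURE CLASSIFICATION OF DENSITIES UNDER LOCAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of densities is discernible if some rule, applied to a growing i.i.d. sample, misjudges membership only finitely often with probability one. Call a class on $\mathbb R^d$ local if it is defined by closed conditions on the values of the density on almost every finite grid. Monotonicity, unimodality, log-concavity, total positivity and conditional independence are local properties. We prove that a uniformly bounded local class is discernible if and only if it is weakly closed. The only obstruction is a pair of densities that can be spliced along one coordinate but cannot be averaged. The same obstruction decides the question for every local class when the sampled density is known to satisfy an integrability condition such as $\int f^2<\infty$. This proviso cannot be dropped: for $d\ge2$, unimodality in each variable separately is discernible among square integrable densities, but not among infinitely differentiable ones. Finally, for densities on the cube with a fixed bound, we determine which grid integrals with continuous integrands have all their sublevel sets discernible.

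**Keywords and phrases.** Discernibility, hypothesis testing, shape constraints, unimodality, weak convergence, exchangeable arrays, histogram estimate.

**Mathematics Subject Classification:** Primary 62G10; secondary 62G07, 60G09.

## §1. Introduction

We observe independent random vectors $X_1,X_2,\ldots$ with an unknown density $f$ on $\mathbb R^d$. Let $\mathcal F$ and $\mathcal X$ be classes of densities. We say that $\mathcal F$ is **discernible with respect to** $\mathcal X$ if there are measurable functions $T_n$ with values in $\{0,1\}$ such that, for each $f\in\mathcal X$,
$$\mathbf P\{T_n(X_1,\ldots,X_n)=I_{\{f\in\mathcal F\}}\text{ for all large }n\}=1 .$$
When $\mathcal X$ consists of all densities, $\mathcal F$ is called **discernible**.

Devroye and Lugosi (2002) showed that many classes on the line are discernible. Among them are the monotone, unimodal and log-concave densities, the densities bounded by $c$, and those with $\int f^2\le c$. Some of their proofs use minimax bounds, some use one-sided estimates of functionals, and some are tailored to a single class. Many of the classes, however, have one of two forms. Either certain finite patterns of values of $f$ are forbidden, or an integral of a function of those values is bounded by a constant. We ask how far discernibility extends among classes of these two forms.

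A class that is closed under convergence in distribution can be discerned with the empirical distribution function. Our main result says that, for uniformly bounded classes defined by forbidden patterns on grids, no other rule discerns anything more. If such a class is not weakly closed, then it contains two densities whose splices along some coordinate all obey the constraints, while their average does not. One such pair defeats every rule. For unbounded classes the same criterion holds with respect to the densities that satisfy any fixed superlinear integrability condition.

Some condition of this kind is needed, even for natural classes. Devroye and Lugosi observe that essentially all their results carry over to $\mathbb R^d$. Yet the densities on $\mathbb R^2$ that are unimodal along horizontal and vertical lines do not form a discernible class. The class becomes discernible once $f$ is known to be square integrable.

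The general criterion in this subject is that of Dembo and Peres (1994): two families of densities in $\bigcup_{p>1}L_p$ can be discerned exactly when they lie in disjoint $F_\sigma$ sets of the weak topology. Ermakov (2017) and Boeken, Skapinakis, Genin and Mooij (2026) give related criteria. One must still decide whether a given hypothesis meets them. For conditional independence, uniformly valid tests were shown to be powerless by Shah and Peters (2020), but discernibility remained open until Sutherland (2026) disproved it. We obtain Sutherland's conclusion for every uniformly bounded local class that is not weakly closed, and thus identify all such classes for which it holds.

Our category argument follows Dembo and Peres and Sutherland. The new step is to extract a pair of densities from an arbitrary failure of weak closedness. Its closest relatives are the descriptions of weakly closed two-point inclusions $(u(x),u(y))\in K$ by Kreisbeck and Zappale (2020) and Kreisbeck, Ritorto and Zappale (2022). Our constraints may involve any number of points, may depend on their positions, and may tie together points that share coordinates. Ordinary Young measures do not record this last kind of dependence. We use exchangeable arrays instead, in the spirit of the work of Austin and Tao (2010) and Lovász and Szegedy (2010) on hereditary graph properties.

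Section 2 records two known tools. Section 3 states the main theorem, Section 4 applies it, and Section 5 proves it. Separate unimodality is treated in Section 6, and integral functionals in Section 7.

## §2. Discernibility and weak convergence

Weak convergence of densities means convergence in distribution. It defines a metrizable topology on the set of all densities, and "weakly closed" refers to that topology. The first lemma is due to Dembo and Peres (1994).

LEMMA 1. *If $\mathcal F\cap\mathcal X$ and $\mathcal X\setminus\mathcal F$ are countable unions of weakly closed classes, then $\mathcal F$ is discernible with respect to $\mathcal X$. In particular, weakly closed classes are discernible.*

PROOF. List the closed classes of both unions as $\mathcal C_1,\mathcal C_2,\ldots$. Select the first $i\le n$ for which the Kolmogorov distance from the empirical distribution to $\mathcal C_i$ is below $n^{-1/3}$. Answer 1 if such an $i$ exists and $\mathcal C_i\subseteq\mathcal F$. By the Vapnik–Chervonenkis inequality, the empirical distribution is almost surely within $o(n^{-1/3})$ of the true one. Each $\mathcal C_i$ that misses $f$ is at positive Kolmogorov distance from it. So the rule eventually selects the first $\mathcal C_i$ containing $f$. $\square$

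Several of our negative results take a stronger form. Say that $\mathcal F$ is **untestable within** $\mathcal X$ if every sequence of tests $\psi_n=\psi_n(X_1,\ldots,X_n)\in[0,1]$ satisfies
$$\inf_{f\in\mathcal X\setminus\mathcal F}\ \limsup_{n\to\infty}\mathbf E_f\psi_n\ \le\ \sup_{f\in\mathcal F\cap\mathcal X}\ \limsup_{n\to\infty}\mathbf E_f\psi_n . \tag{1}$$
Thus no test guarantees an asymptotic power above its pointwise asymptotic level. Taking $\psi_n=1-T_n$ shows that (1) excludes discernibility with respect to $\mathcal X$.

LEMMA 2. *Let $(f_\theta)$ be a weakly continuous family of densities, indexed by a nonempty compact metric space $\Theta$ and bounded by one integrable function $G$. Suppose that $\Theta_0=\{\theta:f_\theta\in\mathcal F\}$ and its complement are both dense. Then $\mathcal F$ is not discernible with respect to the family. If, in addition, $\Theta_0$ contains a dense $G_\delta$ set, then $\mathcal F$ is untestable within the family.*

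PROOF. The function $p_n(\theta)=\mathbf E_{f_\theta}\psi_n$ is continuous when $\psi_n$ is. Approximation of $\psi_n$ in $L_1(G^{\otimes n})$ shows that it is continuous for every test.

Suppose that $T_n$ discerns $\mathcal F$, and put $\psi_n=1-T_n$. The closed sets $\bigcap_{n\ge N}\{p_n\le1/3\}$ and $\bigcap_{n\ge N}\{p_n\ge2/3\}$, $N\ge1$, cover $\Theta$. Each lies in $\Theta_0$ or in its complement, and so has empty interior. This contradicts Baire's theorem.

For the last assertion, let $\alpha$ be the right side of (1) and let $\epsilon>0$. The closed sets $\bigcap_{n\ge N}\{p_n\le\alpha+\epsilon\}$ cover a dense $G_\delta$ set. One of them therefore has nonempty interior, and contains a point outside $\Theta_0$. $\square$

## §3. Local classes

Write $[k]=\{1,\ldots,k\}$. A **grid** of order $k$ is a vector $\mathbf t=(t_{ji})_{j\in[d],\,i\in[k]}\in\mathbb R^{dk}$. Its nodes are the points
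$$\mathbf t_a=(t_{1a_1},\ldots,t_{da_d}),\qquad a\in[k]^d .$$
The **pattern** of a function $f$ on the grid is $f[\mathbf t]=(f(\mathbf t_a))_{a\in[k]^d}$. A **constraint** is a closed set $K\subseteq\mathbb R^{dk}\times[0,\infty)^{[k]^d}$.

Fix countably many constraints, possibly of different orders. An integrable function $f\ge0$ is **admissible** if, for each of these constraints,
$$(\mathbf t,f[\mathbf t])\in K\quad\text{for almost every }\mathbf t .$$
Changing $f$ on a null set does not affect this property. The class of all admissible densities is called a **local class**.

It is often easier to name the open set of forbidden patterns. Unimodality on the line forbids
$$t_1<t_2<t_3,\qquad f(t_2)<\min\{f(t_1),f(t_3)\}. \tag{2}$$
Indeed, if (2) holds for only a null set of triples, it holds for no triple of Lebesgue points, and $f$ has a unimodal version. In the same way, log-concavity, monotonicity or convexity on a given halfline, a given bound, and a given Lipschitz constant are local properties.

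Let $j\in[d]$. A **$j$-splice** of two functions $g,h$ is a function that equals $g$ where $x_j\in A$ and equals $h$ elsewhere, for some Borel set $A\subseteq\mathbb R$. An **obstruction** is a pair of densities $g,h$ such that, for some $j$, all $j$-splices of $g,h$ are admissible but $(g+h)/2$ is not.

Throughout, $\phi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $\phi(0)=0$ and $\phi(y)/y\to\infty$ as $y\to\infty$. Let $\mathcal X_\phi$ be the class of densities with $\int\phi(f)<\infty$. Examples are the square integrable densities, those with $\int f\log^+f<\infty$, and those bounded by a given constant.

THEOREM 1. *For a local class $\mathcal F$ on $\mathbb R^d$, the following statements are equivalent.*

*A. $\mathcal F$ is discernible with respect to $\mathcal X_\phi$.*

*B. For each $c<\infty$, the class $\{f\in\mathcal F:\int\phi(f)\le c\}$ is weakly closed.*

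*C. No two densities in $\mathcal X_\phi$ form an obstruction.*

*If they fail, then $\mathcal F$ is untestable within $\mathcal X_\phi$.*

The proof occupies Section 5. Together with Lemma 1, the theorem gives a statement in which nothing is assumed about the alternatives.

COROLLARY 1. *Let $\mathcal F$ be a local class that is uniformly bounded or, more generally, satisfies $\sup_{f\in\mathcal F}\int\phi(f)<\infty$. Then $\mathcal F$ is discernible if and only if it is weakly closed.*

REMARK 1. The grid structure matters: the corollary fails for conditions that relate the values at $s$, $t$ and $s+t$. For a density $f$ on $[0,2]$, put
$$z(t)=(2f(t)-1)+\mathrm i\,(2f(1+t)-1),\qquad 0\le t<1 .$$
Require $|z(t)|=1$ and $z(s+t\bmod1)=z(s)z(t)$ for almost all $(s,t)$. The densities obtained correspond to the characters $z(t)=e^{2\pi\mathrm int}$, $n\ne0$. They are bounded by 1 and form an $L_1$-closed class. Its weak closure has exactly one more member, the uniform density on $[0,2]$. So the class is not weakly closed, although Lemma 1 shows that it is discernible.

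## §4. Discernibility via splicing

Condition C can often be checked by inspection. We begin with two situations in which it always holds.

COROLLARY 2. *Let $\mathcal F$ be local. Suppose that, on almost every line parallel to each coordinate axis, every $f\in\mathcal F$ agrees almost everywhere with an almost everywhere continuous function. Then $\mathcal F$ is discernible with respect to every $\mathcal X_\phi$.*

PROOF. Let $g,h$ be densities whose $j$-splices are all admissible. Choose a Borel set $A$ such that both $A$ and $A^c$ have positive measure in every interval. The sets
$$A_t=(A\cap(-\infty,t])\cup(A^c\cap(t,\infty)),\qquad -\infty\le t\le\infty,$$
have the same property. The integral of the splice along $A_t$ is continuous in $t$, and its values at $\pm\infty$ add up to 2. Hence one of these splices, say $s$, belongs to $\mathcal F$.

On almost every line in direction $j$, take almost everywhere continuous versions of $g,h,s$. At their common points of continuity, $s=g$ and $s=h$. Thus $g=h$ almost everywhere, and the pair is not an obstruction. $\square$

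No common modulus of continuity is required here. For the second situation, call the entries of a pattern with a fixed value of $a_j$ a **slice** in direction $j$.

COROLLARY 3. *Suppose that each constraint is convex in each slice when the grid and the remaining entries are held fixed. Then the local class is discernible with respect to every $\mathcal X_\phi$.*

PROOF. Suppose that all $j$-splices of $g,h$ are admissible, and fix a constraint $K$ of order $k$. Consider the countably many splices along finite unions of rational intervals. They show that, for almost every grid, $K$ allows all $2^k$ patterns whose slices in direction $j$ are each taken from $g$ or from $h$. Averaging one slice at a time gives the pattern of $(g+h)/2$. $\square$

EXAMPLE 1: TOTAL POSITIVITY AND LOW RANK. The inequality $f(u)f(v)\le f(u\wedge v)f(u\vee v)$ is a constraint of order 2. Each side has exactly one factor in each slice, so Corollary 3 applies. It also applies to the reverse inequality. For $d=2$, it applies to the conditions $\det(f(x_i,y_l))_{i,l\le r}\ge0$ and $\det(f(x_i,y_l))_{i,l\le r}=0$.

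EXAMPLE 2: SHAPE ON AN UNSPECIFIED SET. On the line, consider the three local properties that $f$ is nonincreasing on $\{f>0\}$, constant on $\{f>0\}$, or at least 1 on $\{f>0\}$. Every splice of $I_{[0,1]}$ and $I_{[1/2,3/2]}$ has all three properties, and their average has none. Each class is therefore untestable within the densities bounded by 1.

EXAMPLE 3: CONDITIONAL INDEPENDENCE. On $\mathbb R^3$ the constraint is
$$f(x,y,z)f(x',y',z)=f(x,y',z)f(x',y,z).$$
The uniform densities on $[0,1]^3$ and $[1,2]^2\times[0,1]$ form an obstruction with $j=3$. This recovers a version of the theorem of Sutherland (2026).

## §5. Proof of Theorem 1

We first show that an obstruction makes a class untestable. We then construct an obstruction from a weakly convergent sequence whose limit leaves the class.

LEMMA 3. *An $L_1$ limit of admissible functions is admissible. If $f$ is not admissible, there are Borel sets $B_1,\ldots,B_d\subseteq\mathbb R$ of arbitrarily small measure such that no function agreeing with $f$ on $B_1\times\cdots\times B_d$ is admissible.*

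PROOF. For the first claim, pass to an almost everywhere convergent subsequence and use closedness of the constraints. For the second, the grids on which $f$ violates some fixed constraint have positive measure. They therefore have positive measure inside some cube of $\mathbb R^{dk}$ of any prescribed side length. Let $B_j$ be the union of the $k$ sides of that cube belonging to coordinate $j$. $\square$

LEMMA 4. *If $g,h\in\mathcal X_\phi$ form an obstruction, then $\mathcal F$ is untestable within $\mathcal X_\phi$.*

PROOF. Let $j$ be the direction of splicing, and let $w$ be the difference of the $j$-th marginal densities of $g$ and $h$. Put
$$\Theta=\Big\{\theta\in L_\infty(\mathbb R):0\le\theta\le1,\ \int\theta w=0\Big\},\qquad f_\theta(x)=\theta(x_j)g(x)+(1-\theta(x_j))h(x).$$
In the weak-star topology, $\Theta$ is compact and metrizable. It contains the constant $1/2$. The $f_\theta$ are densities in $\mathcal X_\phi$, are bounded by $g+h$, and depend weakly continuously on $\theta$.

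If $\theta\in\Theta$ is an indicator, then $f_\theta\in\mathcal F$. By Lyapunov's convexity theorem, given $\theta$ and finitely many integrable functions $w_i$, there is a set $A$ with $\int_Aw_i=\int\theta w_i$ for all $i$. Including $w$ among the $w_i$ shows that indicators are dense in $\Theta$. They form a $G_\delta$ set, being the zeros of the nonnegative upper semicontinuous function $\int\theta(t)(1-\theta(t))e^{-|t|}dt$.

By Lemma 2, it remains to approximate any $\theta\in\Theta$ by parameters of inadmissible densities. Take the sets of Lemma 3 for $(g+h)/2$, and put
$$\eta=(\theta-1/2)I_{B_j^c},\qquad P=\int(\eta w)_+,\qquad N=\int(\eta w)_- .$$
As the measure of $B_j$ tends to zero, $P$ and $N$ tend to a common limit. If the limit is zero, both are zero already. Otherwise, multiply $\eta$ by $\min(P,N)/P$ where $\eta w>0$, and by $\min(P,N)/N$ where $\eta w<0$. In either case $\theta'=1/2+\eta$ belongs to $\Theta$ and tends to $\theta$. Since $\theta'=1/2$ on $B_j$, the density $f_{\theta'}$ is not admissible. $\square$

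The next step uses the representation theorem of Aldous (1981) and Hoover (1979). Let $\mathcal S$ be the family of nonempty subsets of $[d]$. Let $U^S_b$, for $S\in\mathcal S$ and $b\in\mathbb N^S$, be independent uniform random variables on $[0,1]$. For $a\in\mathbb N^d$, write
$$U_a=(U^S_{a_S})_{S\in\mathcal S},$$
where $a_S$ is the restriction of $a$ to $S$. Consider a random array $(Z_a)_{a\in\mathbb N^d}$ with values in a Polish space and with two properties:

- Its law is invariant under separate permutations of the $d$ indices.
- Two subarrays indexed by product sets are independent whenever the corresponding factors are disjoint in every coordinate.

The theorem states that the array has the law of $(\Gamma(U_a))_a$ for some Borel function $\Gamma$. See Kallenberg (2005, Corollary 7.23 and Lemma 7.35).

Let $\xi_{ji}$, $j\in[d]$, $i\ge1$, be independent standard normal variables, independent of the $U$'s. They form an infinite random grid with nodes $\xi_a=(\xi_{1a_1},\ldots,\xi_{da_d})$. Its initial part of order $k$ is denoted by $\xi^{(k)}$.

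LEMMA 5. *Let $f_n$ be admissible densities with $\int\phi(f_n)\le c$ that converge weakly to a density $f$. There is a Borel function $H:\mathbb R^d\times[0,1]^{\mathcal S}\to[0,\infty)$ such that*
$$\int H(x,u)\,du=f(x)\ \text{ a.e.},\qquad \iint\phi(H(x,u))\,du\,dx\le c, \tag{3}$$
*and, for each constraint $K$ of order $k$,*
$$\big(\xi^{(k)},(H(\xi_a,U_a))_{a\in[k]^d}\big)\in K\quad\text{almost surely}. \tag{4}$$

PROOF. Let $\gamma\le1$ be the standard normal density on $\mathbb R^d$. Since $\mathbf E\phi(f_n(\xi_a))\le c$, the variables $f_n(\xi_a)$ are uniformly integrable. Along a subsequence, the arrays $(\xi_a,f_n(\xi_a))_{a\in\mathbb N^d}$ therefore converge in distribution. They have the two properties above, and so does the limit. Represent the limit by $\Gamma=(\Gamma_1,\ldots,\Gamma_d,\Gamma_{d+1})$.

Fix $j\le d$, and take indices $a,a'$ that agree only in coordinate $j$. Then $\Gamma_j(U_a)=\Gamma_j(U_{a'})$ almost surely. Given $U^{\{j\}}_{a_j}$, these two variables are independent and identically distributed. Hence they equal $\pi_j(U^{\{j\}}_{a_j})$ almost surely, for a Borel function $\pi_j$ that maps the uniform law to the standard normal law.

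By disintegration there is a Borel function $\rho_j$ such that $(\xi,\rho_j(\xi,U))$ has the law of $(\pi_j(U),U)$, where $\xi$ is standard normal and $U$ is an independent uniform variable. Replace each $U^{\{j\}}_i$ by $\rho_j(\xi_{ji},U^{\{j\}}_i)$. This leaves the law of the array unchanged and puts it in the form $(\xi_a,H(\xi_a,U_a))_a$.

Because $K$ is closed, (4) follows from the portmanteau theorem. The same theorem, applied to the nonnegative lower semicontinuous function $\phi(y)/\gamma(x)$, gives the inequality in (3). Finally, for bounded continuous $b$, uniform integrability gives
$$\int b\gamma f=\lim\mathbf E\,b(\xi_a)f_n(\xi_a)=\iint b(x)\gamma(x)H(x,u)\,du\,dx .$$
This proves the identity in (3). $\square$

We now replace $H$ by finitely many functions. Consider an array $(g_a)_{a\in L_1\times\cdots\times L_d}$ of nonnegative integrable functions, where the $L_j$ are finite sets. Any Borel labelings $\lambda_j:\mathbb R\to L_j$ define a **patchwork**
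$$g_\lambda(x)=g_{(\lambda_1(x_1),\ldots,\lambda_d(x_d))}(x).$$
Call the array **compatible** if all its patchworks are admissible. Call it **balanced** if either all patchworks have integral 1, or some patchwork has integral above 1 and another has integral below 1.

LEMMA 6. *In the setting of Lemma 5, suppose that $f$ is not admissible. Then, for some power of two $m$, there is a compatible balanced array $(g_a)_{a\in[m]^d}$ whose mean $\bar g_m=m^{-d}\sum_ag_a$ is not admissible, and whose entries satisfy $\int\phi(g_a)<\infty$.*

PROOF. Take the random functions $g_a=H(\cdot,U_a)$, $a\in\mathbb N^d$. By (3), $\int g_a$ and $\int\phi(g_a)$ are almost surely finite. We verify the other three properties.

*Compatibility.* Fix a constraint $K$ of order $k$ and maps $\ell_j:[k]\to\mathbb N$, not necessarily injective. Write $\ell(a)=(\ell_1(a_1),\ldots,\ell_d(a_d))$. We claim that
$$\big(\xi^{(k)},(g_{\ell(a)}(\xi_a))_{a\in[k]^d}\big)\in K\quad\text{almost surely}. \tag{5}$$
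Let $(V_a)$ be a copy of $(U_a)$ that is independent of everything else. For $0<\delta<1$, put
$$W_a=U_{\ell(a)}+\delta V_a\pmod 1,\qquad a\in[k]^d .$$
The $S$-component of $W_a$ depends on $a$ only through $a_S$. Given the $U$'s, the components indexed by distinct pairs $(S,a_S)$ are independent and have densities. Thus the law of $(W_a)_{a\in[k]^d}$ is absolutely continuous with respect to that of $(U_a)_{a\in[k]^d}$. Both families are independent of the $\xi$'s, so (4) remains true with $W_a$ in place of $U_a$.

Translation on the torus is continuous in $L_1$. Hence $H(\xi_a,W_a)\to H(\xi_a,U_{\ell(a)})$ in $L_1$ as $\delta\to0$, for each $a$. Since $K$ is closed, (5) follows.

There are countably many choices of $K$ and $\ell$. By Fubini's theorem, for almost every realization of the $U$'s, (5) holds for all these choices and almost every grid. The pattern of a patchwork $g_\lambda$ on a grid $\mathbf t$ has the form in (5), with $\ell_j(i)=\lambda_j(t_{ji})$. So almost surely the array is compatible for every $m$.

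*Balance.* The integrals $\int g_a$ are identically distributed with mean 1, and those with $a=(i,\ldots,i)$ are independent. If their law is nondegenerate, values on both sides of 1 occur almost surely. The array is then balanced for all large $m$.

Otherwise, $\int\bar g_m=1$ almost surely. Given a patchwork, shift its labels cyclically in each coordinate. The resulting $m^d$ patchworks have mean $\bar g_m$. If one has integral different from 1, another has integral on the opposite side of 1. Again the array is balanced.

*The mean.* Partition $[m]^d$ into $m^{d-1}$ cyclic translates of the main diagonal. On each translate, the functions $g_a$ are i.i.d. Therefore
$$\mathbf E\int|\bar g_m-f|\le\int\mathbf E\Big|\frac1m\sum_{i=1}^mg_{(i,\ldots,i)}(x)-f(x)\Big|\,dx\to0,$$
by (3), the law of large numbers, and domination by $2f$. Along a subsequence of the powers of two, $\bar g_m\to f$ in $L_1$ almost surely. By Lemma 3, $\bar g_m$ is eventually inadmissible along that subsequence. Fix a realization and a value of $m$ for which all these conclusions hold. $\square$

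LEMMA 7. *If an array as in Lemma 6 exists, then $\mathcal X_\phi$ contains an obstruction.*

PROOF. To **double** an array in direction $j$, replace $L_j$ by $L_j\times L_j$. The entry with $j$-th label $(b,b')$ is the average of the old entries with $j$-th labels $b$ and $b'$, the other labels being unchanged.

Every old patchwork is a patchwork of the doubled array. Every new patchwork is $(g+h)/2$, where $g,h$ are old patchworks whose labelings differ only in direction $j$. It follows that doubling preserves balance. Moreover, every $j$-splice of such a pair $g,h$ is an old patchwork. By convexity, $\int\phi$ stays finite on all entries, and hence on all patchworks.

After $\log_2m$ doublings in each direction, $\bar g_m$ is one of the entries. So at some step a compatible array is doubled, say in direction $j$, into a balanced array that is not compatible.

We show that this doubled array has an inadmissible patchwork of integral exactly 1. Let $g_\lambda$ be an inadmissible patchwork whose integral is not 1. By balance, some patchwork $g_\mu$ has integral on the opposite side of 1. Take $B_1,\ldots,B_d$ from Lemma 3 for $g_\lambda$. For $t\in[-\infty,\infty]$ and $i\in[d]$, define
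$$\nu_i^t=\begin{cases}\lambda_i&\text{on }B_i\cup(t,\infty),\\ \mu_i&\text{elsewhere.}\end{cases}$$
Each $g_{\nu^t}$ agrees with $g_\lambda$ on $B_1\times\cdots\times B_d$, and is therefore inadmissible. Its integral is continuous in $t$, by dominated convergence. At $t=-\infty$ the patchwork is $g_\lambda$. At $t=\infty$ it differs from $g_\mu$ only on $\bigcup_i\{x_i\in B_i\}$. If the $B_i$ are small enough, its integral is then on the same side of 1 as $\int g_\mu$. So some $t$ gives integral 1.

Write this patchwork as $(g+h)/2$, with $g,h$ as above. All their $j$-splices are admissible, and $\int g+\int h=2$. By continuity, for some $t\in[-\infty,\infty]$ the splice along $(-\infty,t]$ has integral 1. So does the complementary splice. These two densities lie in $\mathcal X_\phi$ and have average $(g+h)/2$. Their $j$-splices are $j$-splices of $g,h$. They form an obstruction. $\square$

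PROOF OF THEOREM 1. Lemma 4 shows that A implies C, and that failure of C implies untestability. Lemmas 5, 6 and 7 show that C implies B.

Assume B. The class $\mathcal X_c=\{f:\int\phi(f)\le c\}$ is weakly closed, by Jensen's inequality and Lemma 5 applied with no constraints. By B, so is $\mathcal F\cap\mathcal X_c$. In a metrizable space, the difference of two closed sets is a countable union of closed sets. Taking unions over integers $c$ and applying Lemma 1 gives A. $\square$

## §6. Non-discernibility of separate unimodality

Let $\mathcal U$ be the class of densities on $\mathbb R^d$ that have a unimodal version on almost every line parallel to each coordinate axis. Define $\mathcal L\subseteq\mathcal U$ in the same way, with log-concavity in place of unimodality. Both classes are local: one imposes the relevant three-point condition along the lines of a grid. For $d=1$, both are discernible (Devroye and Lugosi, 2002).

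THEOREM 2. *Let $d\ge2$, and let $\mathcal F$ be $\mathcal U$ or $\mathcal L$. Then $\mathcal F$ is discernible with respect to every $\mathcal X_\phi$. However, it is untestable within the class of $C^\infty$ densities, and so is not discernible.*

Every density lies in some $\mathcal X_\phi$, by de la Vallée Poussin's theorem. The rule in Theorem 1 must therefore be allowed to depend on $\phi$.

The proof combines the familiar birthday argument with a diagonal construction, as in Theorem 8 of Devroye and Lugosi (2002) and in Sutherland (2026).

PROOF. The first assertion follows from Corollary 2.

For the second, let $q$ be a product of smooth bimodal densities supported on $[0,1]$. Let $q_i$ be its translate to the block $[2i,2i+1]^d$, $i\ge1$. Let $b$ be the smooth log-concave density proportional to $e^{-1/(t(1-t))}$ on $(0,1)$ and zero elsewhere. For $0<\delta<1$, put $b_\delta(x)=\prod_j\delta^{-1}b(x_j/\delta)$.

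A **cloud** in block $i$ is a density
$$p(x)=\frac1m\sum_{l=1}^mb_\delta(x-z_l),\qquad z_l\in[2i,2i+1]^d, \tag{6}$$
in which any two centers differ by more than $\delta$ in every coordinate. If $p_i$ is a cloud in block $i$ for each $i$, then $\sum_i2^{-i}p_i$ is a smooth density. The supports of its bumps have pairwise disjoint projections on every axis. Since $d\ge2$, a line parallel to an axis meets at most one bump. Hence the density belongs to $\mathcal L$.

We need the following replacement step. *Let $r=r_0+2^{-i}q_i$ be a density with $r_0\ge0$, let $\psi$ be a test based on $n$ observations, and let $\epsilon>0$. Then some cloud $p$ in block $i$ satisfies*
$$\mathbf E_{r_0+2^{-i}p}\,\psi>\mathbf E_r\psi-\epsilon . \tag{7}$$
To see this, draw the centers in (6) independently from $q_i$. Let $\delta=\delta_m\to0$ so quickly that they are separated as required with probability at least $1-1/m$. An observation from $p$ is generated by choosing an index $l$ uniformly and adding noise with density $b_\delta$ to $z_l$.

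The probability that two of the $n$ observations use the same index is at most $n^2/m$. Outside this event, the sample can be coupled to agree with an i.i.d. sample from $r_0+2^{-i}q_i*b_\delta$. Thus the left side of (7), averaged over the centers, is within
$$\frac{n^2}m+n\int|q*b_\delta-q|$$
of $\mathbf E_r\psi$. This bound tends to zero. For large $m$, some separated choice of centers therefore satisfies (7).

Now fix tests $\psi_n$. Let $\beta$ be smaller than the left side of (1), with $\mathcal X$ the class of smooth densities. We choose the clouds in stages, starting with $i=1$. Suppose that $p_1,\ldots,p_{i-1}$ have been chosen. The density
$$r=\sum_{l<i}2^{-l}p_l+\sum_{l\ge i}2^{-l}q_l$$
is smooth and is not in $\mathcal U$. Choose $n$, larger than the sample sizes of the earlier stages, with $\mathbf E_r\psi_n>\beta$. Then choose $i'>i$ so large that
$$\mathbf E_r\psi_n>\beta+n2^{1-i'} .$$
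By (7), we can replace $q_i,\ldots,q_{i'-1}$ by clouds, one at a time, while preserving this strict inequality. The next stage starts at $i'$.

Let $f=\sum_l2^{-l}p_l\in\mathcal L$ be the final density. The blocks changed after the stage just described have total mass $2^{1-i'}$. They alter the expectation of $\psi_n$ by at most $n2^{1-i'}$. Hence $\mathbf E_f\psi_n>\beta$ for infinitely many $n$. Since $\beta$ was arbitrary, (1) follows. $\square$

## §7. Classes defined by integral functionals

Theorem 1 of Devroye and Lugosi (2002) shows that $\{f:\Psi(f)\le c\}$ is discernible for every $c$ if $\Psi$ has a strongly consistent estimate $\Psi_n$ satisfying
$$\sum_n\mathbf P\{\Psi_n>\Psi(f)+a_n\}<\infty \tag{8}$$
for one sequence $a_n\to0$ and all $f$. We prove a converse for integrals over grids, in the case of bounded densities on the cube.

Fix $M>1$. Let $\mathcal K$ be the convex, weakly compact class of densities on $[0,1]^d$ that are bounded by $M$. Let $\Phi$ be a continuous real function on $[0,1]^{dk}\times[0,M]^{[k]^d}$. For measurable $f:[0,1]^d\to[0,M]$, set
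$$\Psi(f)=\int_{[0,1]^{dk}}\Phi(\mathbf t,f[\mathbf t])\,d\mathbf t .$$
Write $\Pi_mf$ for the function obtained by averaging $f$ over the $m^d$ cubes of side $1/m$.

We also need the first variation of $\Psi$ in direction $j$. Let $t\in[0,1]$, and let $s:[0,1]^{d-1}\to[0,M]$ be measurable. (For $d=1$, $s$ is a number.) Given $i\in[k]$, set $t_{ji}=t$. Form the pattern whose entries with $a_j=i$ are the values of $s$ at the other $d-1$ coordinates of $\mathbf t_a$, and whose remaining entries are $f(\mathbf t_a)$. Integrate $\Phi$ over the other $dk-1$ grid coordinates, and sum over $i$. Call the result $D_j(f,t,s)$.

Since $\Phi$ is bounded and uniformly continuous, both $\Psi$ and $D_j$ are uniformly continuous when $f$ and $s$ carry the $L_1$ distance.

THEOREM 3. *With $\mathcal K$ and $\Psi$ as above, the following statements are equivalent.*

*A. The class $\{f\in\mathcal K:\Psi(f)\le c\}$ is discernible for every real $c$.*

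*B. $\Psi$ is weakly lower semicontinuous on $\mathcal K$.*

*C. $D_j(f,t,s)$ is convex in $s$ for all $f\in\mathcal K$, $j\in[d]$ and $t\in[0,1]$.*

*D. There are numbers $\epsilon_m\to0$ such that $\Psi(\Pi_mf)\le\Psi(f)+\epsilon_m$ for all $f\in\mathcal K$.*

Semicontinuity is the basis of the one-sided inference of Donoho (1988). Convexity criteria like C are known for the semicontinuity of double integrals; see Pedregal (1997) and Elbau (2011). The point here is that discernibility alone forces these properties.

PROOF. For a fixed direction $j$, let $f_t$ be the restriction of $f$ to $\{x_j=t\}$. If $f$ and $g$ agree outside a slab $\{x_j\in J\}$, where $J$ is an interval of length $\delta$, then
$$\Big|\Psi(g)-\Psi(f)-\int_J\big(D_j(f,t,g_t)-D_j(f,t,f_t)\big)\,dt\Big|\le C\delta^2, \tag{9}$$
with $C$ depending only on $\Phi$. Indeed, write the expression inside the absolute value as a single integral over grids. The integrand is bounded, and it vanishes unless at least two of $t_{j1},\ldots,t_{jk}$ lie in $J$.

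*C implies D.* Let $\omega$ be a common modulus of continuity of the $D_j$ in $t$. Take an interval $J$ of length $1/m$, and replace $f_t$, for $t\in J$, by $\bar s=m\int_Jf_u\,du$. The new function is still in $\mathcal K$. Jensen's inequality, applied at a fixed point of $J$, gives
$$\int_JD_j(f,t,\bar s)\,dt\le\int_JD_j(f,t,f_t)\,dt+\frac{2\omega(1/m)}m .$$
By (9), $\Psi$ increases by at most $2\omega(1/m)/m+C/m^2$. We reach $\Pi_mf$ after $m$ such replacements in each direction. Thus we may take $\epsilon_m=d(2\omega(1/m)+C/m)$.

*D implies B, and B implies A.* If $f_n\to f$ weakly in $\mathcal K$, then $\Pi_mf_n\to\Pi_mf$ in $L_1$. So $\Psi(\Pi_mf)\le\liminf_n\Psi(f_n)+\epsilon_m$, and B follows on letting $m\to\infty$. Under B, the classes in A are weakly closed, and Lemma 1 applies.

*A implies C.* Suppose that C fails in direction $j$. By continuity, midpoint convexity fails too. So there are functions $s^+,s^-$ with average $s$, a number $\kappa>0$, an open $L_1$ ball $\mathcal O$ of $\mathcal K$, and a nondegenerate interval $J_0$ such that
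$$D_j(f,t,s)-\tfrac12\big(D_j(f,t,s^+)+D_j(f,t,s^-)\big)\ge2\kappa,\qquad f\in\mathcal O,\ t\in J_0 .$$
For an interval $J\subseteq J_0$ of length $\delta$, call $f\in\mathcal K$ **flat on $J$** if $f_t=s$ for all $t\in J$.

As $\delta\to0$, every $f\in\mathcal K$ is approximated in $L_1$ by densities that are flat on $J$. To construct them, insert $s$ on the slab. Outside it, restore the total mass by replacing $f$ with $(1-\eta)f$ or $(1-\eta)f+\eta M$. Because $M>1$, this can be done with $\eta\to0$.

Let $f\in\mathcal O$ be flat on $J$, with $C\delta<\kappa$. Cut $J$ into $2n$ equal parts, and use $s^+$ and $s^-$ on alternate parts in place of $s$. The resulting densities $f^{(n)}\in\mathcal K$ satisfy
$$f^{(n)}\to f\ \text{weakly},\qquad \int|f^{(n)}-f|\le M\delta,\qquad \limsup_n\Psi(f^{(n)})<\Psi(f)-\kappa\delta, \tag{10}$$
where the last inequality follows from (9).

In particular, $\Psi$ is not constant on the convex set $\mathcal O$, so its values there fill a nondegenerate interval. It has only countably many local extreme values, since each is its maximum or minimum on a member of a countable base. Choose $c\in\Psi(\mathcal O)$ that is not such a value. Let
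$$\mathcal E=\{e\in\mathcal O:\Psi(e)=c\},$$
and let $\mathcal W$ be the weak closure of $\mathcal E$. We claim that $\{\Psi>c\}$ is dense in $\mathcal W$.

Take $e\in\mathcal E$ and $\epsilon>0$ so small that the $2\epsilon$-ball about $e$ in $\mathcal K$ lies in $\mathcal O$. By the choice of $c$, the open $\epsilon$-ball contains densities $e^-,e^+$ with $\Psi(e^-)<c<\Psi(e^+)$. We may take both to be flat on one interval $J$, with $M\delta<\epsilon$ and $C\delta<\kappa$. The segment between them contains a density $f$, also flat on $J$, with
$$c<\Psi(f)<c+\kappa\delta .$$
By (10), $\Psi(f^{(n)})<c$ for large $n$. The segment from $f$ to $f^{(n)}$ lies in $\mathcal O$, and so contains a point $e_n\in\mathcal E$. Since $e_n\to f$ weakly, $f$ belongs to $\mathcal W$. It is within $\epsilon$ of $e$, which proves the claim.

Thus $\{\Psi\le c\}$ and its complement are both dense in the compact set $\mathcal W$. By Lemma 2, A fails. $\square$

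REMARK 2. When the conditions of Theorem 3 hold, the histogram plug-in estimate satisfies (8) on $\mathcal K$. Let $f_n$ be the histogram with $m=\lfloor n^{1/(2d)}\rfloor$ cells per side. Then $\mathbf E\int|f_n-\Pi_mf|\le n^{-1/4}$, and the inequality of McDiarmid (1989) gives
$$\mathbf P\Big\{\int|f_n-\Pi_mf|>2n^{-1/4}\Big\}\le e^{-\sqrt n/2}.$$
By D and the uniform continuity of $\Psi$, the estimate $\Psi_n=\Psi(\min(f_n,M))$ is strongly consistent and satisfies (8) for all $f\in\mathcal K$, with a single sequence $a_n\to0$. For these functionals, the sufficient condition of Devroye and Lugosi, restricted to $\mathcal K$, is therefore necessary as well.

EXAMPLE 4: INTEGRALS OF A FUNCTION OF THE DENSITY. Let $\Psi(f)=\int\chi(f)$, where $\chi$ is continuous on $[0,M]$. Then $D_j(f,t,s)=\int\chi(s)$. So all sublevel sets in $\mathcal K$ are discernible exactly when $\chi$ is convex. Every upper bound $\int f^2\le c$ or $\int f\log f\le c$ defines a discernible subclass of $\mathcal K$. For each of these two functionals, some lower bound $\Psi(f)\ge c$ does not.

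## §8. References

D. J. Aldous, "Representations for partially exchangeable arrays of random variables," *Journal of Multivariate Analysis*, vol. 11, pp. 581–598, 1981.

T. Austin and T. Tao, "Testability and repair of hereditary hypergraph properties," *Random Structures and Algorithms*, vol. 36, pp. 373–463, 2010.

P. Boeken, E. Skapinakis, K. Genin, and J. M. Mooij, "Topological criteria for hypothesis testing with finite-precision measurements," arXiv:2601.13946, 2026.

A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Annals of Statistics*, vol. 22, pp. 106–117, 1994.

L. Devroye and G. Lugosi, "Almost sure classification of densities," *Journal of Nonparametric Statistics*, vol. 14, pp. 675–698, 2002.

D. L. Donoho, "One-sided inference about functionals of a density," *Annals of Statistics*, vol. 16, pp. 1390–1420, 1988.

P. Elbau, "Sequential lower semi-continuity of non-local functionals," arXiv:1104.2686, 2011.

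M. Ermakov, "On consistent hypothesis testing," *Journal of Mathematical Sciences*, vol. 225, 2017; arXiv:1403.6296.

D. N. Hoover, "Relations on probability spaces and arrays of random variables," preprint, Institute for Advanced Study, Princeton, 1979.

O. Kallenberg, *Probabilistic Symmetries and Invariance Principles*, Springer, New York, 2005.

C. Kreisbeck, A. Ritorto, and E. Zappale, "Cartesian convexity as the key notion in the variational existence theory for nonlocal supremal functionals," arXiv:2204.06620, 2022.

C. Kreisbeck and E. Zappale, "Lower semicontinuity and relaxation of nonlocal $L^\infty$-functionals," *Calculus of Variations and Partial Differential Equations*, vol. 59, article 138, 2020.

L. Lovász and B. Szegedy, "Testing properties of graphs and functions," *Israel Journal of Mathematics*, vol. 178, pp. 113–156, 2010.

C. McDiarmid, "On the method of bounded differences," in: *Surveys in Combinatorics*, pp. 148–188, Cambridge University Press, 1989.

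P. Pedregal, "Nonlocal variational principles," *Nonlinear Analysis*, vol. 29, pp. 1379–1392, 1997.

R. D. Shah and J. Peters, "The hardness of conditional independence testing and the generalised covariance measure," *Annals of Statistics*, vol. 48, pp. 1514–1538, 2020.

D. J. Sutherland, "Conditional independence is not (quite) pointwise testable," arXiv:2609.24221, 2026.
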